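# Finite-Sample Minimax-Regret Treatment Choice with Narrow Interval Reports

Claude

*Autonomous unpublished manuscript*

JEL classification: C44, C21.

## Abstract

A decision maker observes $N_0$ control and $N_1$ treated outcomes, reported as intervals of width at most $h_0$ and $h_1$, and must decide whether to treat a population. Pavlov (2026) proves that minimax regret equals the identification bound $H/4$, where $H=h_0+h_1$, whenever $H\ge1$. Narrower intervals are left there to numerical optimization. We find the exact range of this equality for equal widths and arbitrary sample sizes: it holds if and only if $H\ge 2/(K+1)$, where $K=K(N_0,N_1)$ is an explicit hypergeometric constant. We construct a minimax rule throughout that range. For unequal widths, the rule is exactly minimax when $(K+1)H\ge2+|h_1-h_0|$, and no rule attains $H/4$ when $(K+1)H<2-|h_1-h_0|$. For every division of the width between arms, the critical width is therefore asymptotic to $\sqrt{(\pi/2)(1/N_0+1/N_1)}$. Below it, we determine exactly when the empirical success rule is minimax in the symmetric design, and we approximate the minimax value uniformly in all designs.

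## Introduction

Interval reports cause two kinds of regret in treatment choice. The sign of the treatment effect may be unidentified, and the distribution of the reports must be learned from a finite sample. Pavlov (2026) shows that the first cause alone forces regret $H/4$, where $H$ is the sum of the two width bounds. His Theorem 3.7 shows that sampling adds nothing when $H\ge1$. That condition requires the width bounds to average at least half of the outcome range. For $H<1$, his Theorem 3.12 describes the solution through an optimization problem with $(N_0+1)(N_1+1)$ variables.

This paper replaces the condition $H\ge1$ by a sharp one that depends on the sample sizes. The main result, Theorem 3.1, is necessary and sufficient for all sample sizes when the widths are equal, and is asymptotically sharp for all widths. For example, with brackets of width $0.1$ and equal arm sizes, minimax regret is exactly $0.05$ if and only if each arm has at least 66 observations.

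The difficulty is a nuisance parameter. A rule attaining $H/4$ must respond to a small difference between the arms at exactly the same rate, whatever their common level. It must also control regret when the difference is large. We meet the first requirement by calibrating a clipped linear rule separately for each pooled success count. A convexity argument then shows that the second requirement holds automatically.

Section 1 sets up the problem. Section 2 constructs the rule, Section 3 states the minimax results, and Section 4 evaluates them numerically. All proofs are in the appendix.

## Related literature

The framework is that of Manski (2004) and Stoye (2009). The closest paper is Pavlov (2026), from which we take the model, the bound $H/4$, and the enlargement of reports to maximal width. The conversion of bounded observations into binary ones is used by Schlag (2006) and Stoye (2009).

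Stoye (2007, 2012) discovered that, with missing outcomes or limited experimental validity, further observations can become worthless at a finite sample size. His binary results concern random assignment of subjects to arms. Under fair-coin assignment, the number of treated successes plus control failures has a distribution that depends only on the difference in success probabilities. With fixed arm sizes this reduction is unavailable, and Theorem 3.4 shows that an additional regime appears. Guggenberger and Huang (2025) treat fixed, unequal arm sizes numerically in the point-identified case.

For a Gaussian signal with known standard deviation $\tau$, Stoye (2012) obtains the critical half-width $\tau\sqrt{\pi/2}$. Yata (2023) and Montiel Olea, Qiu, and Stoye (2026a) extend the Gaussian theory, and the latter derive clipped linear minimax rules. Montiel Olea, Qiu, and Stoye (2026b) justify Gaussian rules by local asymptotics. These results suggest the shape of our rule and the leading constant in our threshold. They do not give exact optimality for bounded outcomes.

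We use two classical tools. One is conditioning on a complete sufficient statistic, as in unbiased tests for two binomial samples (Lehmann and Romano, 2005, Chapter 4). The other is the sign-change argument of Karlin and Novikoff (1963).

## 1 Formulation

In arm $t\in\{0,1\}$, the outcome $Y_t$ and its report $(L_t,U_t)$ satisfy
$$0\le L_t\le Y_t\le U_t\le1,\qquad U_t-L_t\le h_t .$$
A state $s$ is any joint distribution with these properties. The sample $W$ contains $N_t\ge1$ i.i.d. reports from arm $t$, and the two arm samples are independent. A rule $\delta$ maps $W$ measurably to a treatment probability. With $\Delta=\mathbb E_sY_1-\mathbb E_sY_0$, regret and minimax regret are
$$R(\delta,s)=[\Delta]_+(1-\mathbb E_s\delta)+[-\Delta]_+\mathbb E_s\delta,\qquad V=\inf_\delta\sup_sR(\delta,s).$$

We assume $h_0,h_1<1$, since otherwise $H\ge1$ and the problem is already solved. Write
$$n=N_0+N_1,\quad m=\min\{N_0,N_1\},\quad \nu=\frac{N_0N_1}{n},\quad \overline c=1-\min_t h_t,\quad \underline c=1-\max_t h_t .$$

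Consider an auxiliary experiment with independent $B_{t,i}\sim\text{Bernoulli}(p_t)$, $i\le N_t$. Let
$$J_t=\sum_iB_{t,i},\qquad J=J_0+J_1,\qquad T=\frac{J_1}{N_1}-\frac{J_0}{N_0},\qquad d=p_1-p_0 .$$
A *count rule* is a function $f(J_0,J_1)$ with values in $[-1,1]$. It assigns treatment with probability $(1+f)/2$. For $p=(p_0,p_1)$, put $g_f(p)=\mathbb E_pf$ and
$$\rho_c(f)=\frac12\max_{p\in[0,1]^2}\max\Big\{\big(\tfrac H2+cd\big)(1-g_f(p)),\ \big(\tfrac H2-cd\big)(1+g_f(p))\Big\}.\tag{1.1}$$
The function $\rho_c$ is convex and continuous on a finite-dimensional cube, so it attains its minimum.

A count rule is applied to interval data as follows. Let $M_{t,i}$ be the point of $[h_t/2,1-h_t/2]$ nearest to the reported midpoint. Given $W$, draw the $B_{t,i}$ independently with success probabilities $\frac12+(M_{t,i}-\frac12)/\overline c$, and set
$$\delta_f(W)=\tfrac12+\tfrac12\,\mathbb E[f(J_0,J_1)\mid W].\tag{1.2}$$

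The next lemma adapts Pavlov's reduction by putting both arms on a common scale.

**Lemma 1.1 (Reduction to counts).** *Every count rule satisfies $\sup_sR(\delta_f,s)\le\rho_{\overline c}(f)$, with equality if $h_0=h_1$. Moreover,*
$$\frac H4\le\min_f\rho_{\underline c}(f)\le V\le\min_f\rho_{\overline c}(f).$$

## 2 Count rules with constant slope

Let $\mathbb E^j$ denote expectation given $J=j$ when $p_0=p_1\in(0,1)$. Under this law $J_1$ is hypergeometric, with probabilities $\binom{N_1}{k}\binom{N_0}{j-k}/\binom nj$, and
$$T=\frac{J_1-jN_1/n}{\nu},\qquad \mathbb E^jT=0,\qquad w_j:=\operatorname{Var}^j(J_1)=\nu\,\frac{j(n-j)}{n(n-1)}.\tag{2.1}$$
We say that a real function $f(J_0,J_1)$ has *slope* $\kappa$ if
$$\mathbb E^jf=0,\qquad \mathbb E^j[fT]=\kappa\,\mathbb E^j[T^2],\qquad j=0,\dots,n.\tag{2.2}$$

**Lemma 2.1 (Calibration).** *A function $f$ has slope $\kappa$ if and only if, for every $q\in(0,1)$,*
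$$g_f\big(q-\epsilon N_1/n,\ q+\epsilon N_0/n\big)=\kappa\epsilon+o(\epsilon)\qquad\text{as }\epsilon\to0 .$$

A bounded function cannot have an arbitrarily large slope. Define
$$\boxed{K=\min_{1\le j\le n-1}K_j,\qquad K_j=\frac{\min_a\mathbb E^j|T-a|}{\mathbb E^j[T^2]}=\frac{\min_a\sum_k|k-a|\binom{N_1}{k}\binom{N_0}{j-k}}{\binom{n-2}{j-1}}.}\tag{2.3}$$
Each minimum over $a$ is attained at a median. Write $\operatorname{clip}(x)=\max\{-1,\min\{1,x\}\}$.

**Lemma 2.2 (Feasible slopes).** *We have $1\le K\le m$. A count rule with slope $\kappa>0$ exists if and only if $\kappa\le K$. In that case exactly one such rule has the form*
$$\boxed{f_\kappa(J_0,J_1)=\operatorname{clip}(\alpha_J+\beta_JT).}\tag{2.4}$$

Thus $f_\kappa$ is found by solving the two equations (2.2) for $(\alpha_j,\beta_j)$, separately for each $j$. These equations concern only the behavior of the rule near $p_0=p_1$. The key step is that they control it everywhere.

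**Lemma 2.3 (Global bound).** *For $0<\kappa\le K$ and every $p\in[0,1]^2$,*
$$1-g_{f_\kappa}(p)\le\Big(1-\frac{\kappa d}{m}\Big)^m\le e^{-\kappa d},\qquad 1+g_{f_\kappa}(p)\le\Big(1+\frac{\kappa d}{m}\Big)^m\le e^{\kappa d}.$$

## 3 Minimax results for narrow intervals

### 3.1 An explicit minimax rule above the critical width

**Theorem 3.1 (Attainment of the identification bound).** *Let $N_0,N_1\ge1$ and $H>0$.*

*(i) If $(K+1)H\ge2+|h_1-h_0|$, equivalently $KH\ge2\overline c$, then $V=H/4$. The rule $\delta_{f_\kappa}$ with $\kappa=2\overline c/H$ is minimax regret.*

*(ii) If $(K+1)H<2-|h_1-h_0|$, equivalently $KH<2\underline c$, then $V>H/4$.*

*In particular, for $h_0=h_1=h>0$ and any sample sizes,*
$$\boxed{V=\frac h2\quad\Longleftrightarrow\quad h\ge\frac1{K+1}.}\tag{3.1}$$

**Comments.**

1. If the widths are equal or $K\ge2$, part (i) contains the whole region $H\ge1$ of Pavlov's Theorem 3.7. In the remaining designs the two sufficient conditions complement each other.

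2. For $N_0=N_1=3$ we have $K=3/2$, so the critical width is $h=2/5$ and the value there is $1/5$. The treatment probabilities, with rows $J_0=0,\dots,3$ and columns $J_1=0,\dots,3$, are
$$\begin{pmatrix}1/2&3/4&1&1\\1/4&1/2&5/6&1\\0&1/6&1/2&3/4\\0&0&1/4&1/2\end{pmatrix}.$$
The same observed difference leads to probability $3/4$ or $5/6$, depending on the pooled count.

3. Pavlov's plug-in rule, which is minimax for $H\ge1$, never attains $h/2$ when $h_0=h_1=h\in(0,1/2)$. On the reports $[0,h]$ and $[1-h,1]$ it is the count rule $\operatorname{clip}(\kappa T)$, with $\kappa=(1-h)/h>1$. This violates (2.2) at $j=N_1$, where $T=1$ has positive probability. The proof of part (ii) shows that (2.2) is necessary.

### 3.2 The size of the critical width

The effective sample size $\nu$ determines $\pi K^2/8$ up to an additive constant, however unbalanced the design.

**Proposition 3.2.** *For all $N_0,N_1\ge1$,*
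$$\nu-\frac94\le\frac\pi8K^2\le\nu+7.\tag{3.2}$$
*If $N_0=N_1=N\ge2$ and $r=\lfloor N/2\rfloor$, then*
$$K=N\binom{N-1}{r}\binom{N-1}{r-1}\Big/\binom{2N-2}{2r-1}\le\frac N2.\tag{3.3}$$

Substituting (3.2) into Theorem 3.1 gives the following.

**Corollary 3.3 (Critical sample size).** *For $H>0$,*
$$\nu\ge\frac{\pi\overline c^{\,2}}{2H^2}+\frac94\ \Longrightarrow\ V=\frac H4,\qquad\quad \nu<\frac{\pi\underline c^{\,2}}{2H^2}-7\ \Longrightarrow\ V>\frac H4 .$$

Since $1-H\le\underline c\le\overline c\le1$, both thresholds equal $(1+O(H))\,\pi/(2H^2)$. This is uniform over the division of both the sample and the width between arms.

### 3.3 Below the critical width

First take $N_0=N_1=N$ and $h_0=h_1=h$. The *empirical success rule* is (1.2) with $f=\operatorname{sgn}T$, where $\operatorname{sgn}0=0$. For $I\sim\text{Binomial}(2N,(1+d)/2)$, let $e_N(d)=\mathbb P(I<N)+\frac12\mathbb P(I=N)$. Define
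$$\Lambda_N(h)=\max_{0\le d\le1}\,[h+(1-h)d]\,e_N(d),$$
$$\Gamma_N(h)=\max_{0\le d\le1}\,[h-(1-h)d]\,\big[1-\tfrac12(1-d)^N\big].$$

**Theorem 3.4 (Symmetric design).** *Let $N\ge2$. The set $\{h\in[0,1):\Gamma_N(h)\le\Lambda_N(h)\}$ is an interval $[0,h_N^{\rm ES}]$, with $0<h_N^{\rm ES}<1/(K+1)$. The empirical success rule is minimax regret if and only if $h\le h_N^{\rm ES}$. Furthermore, $V\ge\Lambda_N(h)$, and*
$$V=\Lambda_N(h)\quad\Longleftrightarrow\quad h\le h_N^{\rm ES}\ \text{ or }\ h\ge\frac1{K+1}.$$

The Gaussian problem with known variance has two regimes: either the sign rule is optimal or the identification bound is attained. Theorem 3.4 shows that here a third regime separates them for every $N\ge2$.

The Gaussian value of Stoye (2012) is nevertheless a uniformly accurate approximation. Let $\Phi$ be the standard normal distribution function, and set
$$\tau=\frac1{2\sqrt\nu},\qquad v(H)=\max_{z\ge0}\Big(\frac H2+z\Big)\Phi(-z/\tau).$$

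**Theorem 3.5 (All widths and designs).** *There is an absolute constant $C$ such that*
$$v(H)-\frac C\nu\le V\le v(H)+\frac{C\log(2+\nu)}{\nu}.$$
*When Theorem 3.1(i) does not apply, the upper bound holds for the maximal regret of $\delta_f$ with*
$$f=2\Phi(T/\widehat\omega)-1,\qquad \widehat\omega^2=\sum_t\frac{(J_t/N_t-1/2)^2}{N_t},\qquad 0/0:=0.\tag{3.4}$$

**Comments.**

1. Theorem 3.4 of Pavlov (2026) locates $V$ within $O(\nu^{-1/2})$. The error here is $O(\nu^{-1}\log\nu)$.

2. Rule (3.4) uses Stoye's device of adding noise to the signal. The amount added brings the variance of $T$ approximately to its largest possible value, $\tau^2$.

## 4 Numerical illustration

The table evaluates (3.1) and (3.3) for equal widths at the balanced sample sizes simulated by Pavlov (2026). Decimals are rounded.

| $N$ | 1 | 2 | 4 | 8 | 16 | 32 |
|---|---|---|---|---|---|---|
| $K$ | 1 | 1 | 9/5 | 1225/429 | 4.271 | 6.210 |
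| Smallest $H$ with $V=H/4$ | 1 | 1 | 0.714 | 0.519 | 0.379 | 0.277 |

Among balanced designs with equal widths, the condition $H\ge1$ is sharp only for $N\le2$. For $h=0.25$, $0.2$ and $0.1$, the identification bound is first attained at $N=9$, $15$ and $66$ observations per arm.

## Conclusion

With fixed arm sizes, sampling error stops contributing to minimax regret once the effective sample size reaches about $\pi/(2H^2)$. For equal widths we have given the exact transition point at every pair of sample sizes, together with a minimax rule beyond it.

Two questions remain open. For unequal widths, Theorem 3.1 leaves a band of relative size $O(|h_1-h_0|)$ around the transition. Below the transition, outside the empirical success region, we determine the value only up to the error in Theorem 3.5.

## References

[1] Bikelis, A. (1966). Estimates of the remainder term in the central limit theorem. *Litovskii Matematicheskii Sbornik*, 6, 323–346.

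[2] Guggenberger, P., and Huang, J. (2025). On the numerical approximation of minimax regret rules via fictitious play. arXiv:2503.10932.

[3] Karlin, S., and Novikoff, A. (1963). Generalized convex inequalities. *Pacific Journal of Mathematics*, 13(4), 1251–1279.

[4] Lehmann, E. L., and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.

[5] Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. *Econometrica*, 72(4), 1221–1246.

[6] Montiel Olea, J. L., Qiu, C., and Stoye, J. (2026a). Decision theory for treatment choice problems with partial identification. *Review of Economic Studies*, forthcoming. arXiv:2312.17623.

[7] Montiel Olea, J. L., Qiu, C., and Stoye, J. (2026b). Local asymptotics for treatment choice with partial identification. arXiv:2608.09027.

[8] Pavlov, N. (2026). Finite-sample minimax-regret treatment choice with interval-observed outcomes. Working paper, Penn State University.

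[9] Schlag, K. H. (2006). ELEVEN: Tests needed for a recommendation. Working paper, European University Institute.

[10] Stoye, J. (2007). Minimax regret treatment choice with finite samples and missing outcome data. *Proceedings of ISIPTA '07*, Prague.

[11] Stoye, J. (2009). Minimax regret treatment choice with finite samples. *Journal of Econometrics*, 151(1), 70–81.

[12] Stoye, J. (2012). Minimax regret treatment choice with covariates or with limited validity of experiments. *Journal of Econometrics*, 166(1), 138–156.

[13] Vatutin, V. A., and Mikhailov, V. G. (1982). Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory of Probability and Its Applications*, 27(4), 734–743.

[14] Yata, K. (2023). Optimal decision rules under partial identification. arXiv:2111.04926.

## A Proofs

### A.1 Reduction to counts

**Proof of Lemma 1.1.** We first check that $|Y_t-M_t|\le h_t/2$. This is immediate if $M_t$ is the reported midpoint. If the midpoint is below $h_t/2$, then $Y_t\in[0,h_t]$ and $M_t=h_t/2$. The upper end is symmetric. Also $|M_t-\frac12|\le\overline c/2$, so the success probabilities used in (1.2) lie in $[0,1]$.

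Under any state, the resulting bits are independent, with $p_t=\frac12+(\mathbb E_sM_t-\frac12)/\overline c$. Hence $|\Delta-\overline c\,d|\le H/2$ and $\mathbb E_s\delta_f=(1+g_f(p))/2$. This gives $R(\delta_f,s)\le\rho_{\overline c}(f)$.

For the lower bound, start from bits with any parameter $p$. Flip each bit in arm $t$ independently with probability $\frac12(1-\underline c/(1-h_t))$. Report $[1-h_t,1]$ if the result is one, and $[0,h_t]$ otherwise. The expected midpoint is $\frac12+\underline c(p_t-\frac12)$. Taking $(Y_0,Y_1)=(L_0,U_1)$ or $(U_0,L_1)$ gives two states, with $\Delta=\underline c\,d\pm H/2$.

For any rule $\delta$, let $f=\mathbb E[2\delta(W)-1\mid J_0,J_1]$, where the counts refer to the original bits. By sufficiency, $f$ does not depend on $p$. Regret is always at least $\Delta(1-\mathbb E_s\delta)$ and at least $-\Delta\,\mathbb E_s\delta$. Therefore $\sup_sR(\delta,s)\ge\rho_{\underline c}(f)$.

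With equal widths there are no flips, and this construction applied to $\delta_f$ returns $f$. That proves the equality claim. Finally, taking $d=0$ in (1.1) gives $\rho_c(f)\ge H/4$. □

### A.2 Count rules with constant slope

**Proof of Lemma 2.1.** The score of the stated path at $\epsilon=0$ is
$$\frac{N_0J_1-N_1J_0}{nq(1-q)}=\frac{\nu T}{q(1-q)}=\frac{T}{\mathbb E_{(q,q)}[T^2]}.$$
The expansion therefore holds if and only if $\mathbb E_{(q,q)}f=0$ and $\mathbb E_{(q,q)}[fT-\kappa T^2]=0$. Any function $F$ of the counts satisfies
$$\mathbb E_{(q,q)}F=\sum_{j=0}^n\binom njq^j(1-q)^{n-j}\,\mathbb E^jF .$$
The polynomials $q^j(1-q)^{n-j}$ are linearly independent. Hence the two equalities hold for all $q$ exactly when (2.2) holds. □

**Proof of Lemma 2.2.** If $|f|\le1$ and $f$ has slope $\kappa$, then for every $a$,
$$\kappa\,\mathbb E^j[T^2]=\mathbb E^j[f\,(T-a)]\le\mathbb E^j|T-a|.$$
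Thus $\kappa\le K$. The count rule $f=T$ has slope one, so $K\ge1$. Formula (2.3) gives $K_1=m$, so $K\le m$.

Now let $0<\kappa\le K$. For $j\in\{0,n\}$ we have $T=0$, and we take $\alpha_j=\beta_j=0$. For any other $j$, let $a$ be a median of $T$ in its conditional support. Define $\sigma=\operatorname{sgn}(T-a)$ off $\{T=a\}$. On that event set
$$\sigma=\frac{\mathbb P^j(T<a)-\mathbb P^j(T>a)}{\mathbb P^j(T=a)}\in[-1,1].$$
Then $\mathbb E^j\sigma=0$ and $\mathbb E^j[\sigma T]=\mathbb E^j|T-a|$. So $(\kappa/K_j)\sigma$ is bounded by one and satisfies (2.2).

Minimize $\frac12\mathbb E^j[f^2]$ over the nonempty polytope defined by $|f|\le1$ and the two equations (2.2). All constraints are linear, so Lagrange multipliers $\alpha_j,\beta_j$ for the equations exist. At each point the solution minimizes $\frac12f^2-(\alpha_j+\beta_jT)f$ over $[-1,1]$, which gives (2.4).

For uniqueness, suppose $f=\operatorname{clip}\ell$ and $f'=\operatorname{clip}\ell'$ both satisfy (2.2), with $\ell,\ell'$ affine in $T$. Since $\operatorname{clip}$ is nondecreasing and 1-Lipschitz,
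$$\mathbb E^j(f-f')^2\le\mathbb E^j[(f-f')(\ell-\ell')]=0.\qquad\square$$

**Proof of Lemma 2.3.** Let $\gamma=\kappa/m\in(0,1]$, and define
$$F=\prod_{i=1}^m\big(1+\gamma(B_{0,i}-B_{1,i})\big),\qquad \psi(J_0,J_1)=\mathbb E[F\mid J_0,J_1].$$
Thus $\psi$ is the average of $F$ over all within-arm permutations of the sample. We have $\psi\ge0$ and $\mathbb E_p\psi=(1-\gamma d)^m$. By Lemma 2.1, $1-\psi$ has slope $\kappa$. The difference $\zeta=\psi-(1-f_\kappa)$ therefore satisfies
$$\mathbb E^j\zeta=\mathbb E^j[\zeta J_1]=0\qquad\text{for every }j.\tag{A.1}$$
We show that $\mathbb E_p\zeta\ge0$ for all $p$.

*Step 1: for fixed $j$, the sequence $k\mapsto\psi(j-k,k)$ is convex.* Suppose $k-1$, $k$ and $k+1$ all lie in the conditional support of $J_1$, and put $l=j-k$. Then $1\le k\le N_1-1$ and $1\le l\le N_0-1$. Consider the samples
$$B_0=(x,\,y,\,\underbrace{1,\dots,1}_{l-1},\,0,\dots,0),\qquad B_1=(1-x,\,1-y,\,\underbrace{1,\dots,1}_{k-1},\,0,\dots,0).$$
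After any fixed within-arm permutations, each factor of $F$ is affine in $(x,y)$. Its coefficients on $x$ and $y$ are nonnegative, and its constant term is at least $1-\gamma\ge0$. So $F$ is a polynomial in $(x,y)$ with nonnegative coefficients. It follows that
$$F(1,1)-F(1,0)-F(0,1)+F(0,0)\ge0,$$
because the left side is the sum of the coefficients of the monomials containing both variables. Averaging over permutations gives
$$\psi(l+1,k-1)-2\psi(l,k)+\psi(l-1,k+1)\ge0 .$$

*Step 2: for fixed $j$, the set $\{k:\zeta(j-k,k)<0\}$ consists of consecutive integers.* We have
$$1-f_\kappa=\max\{0,\min\{2,1-\alpha_j-\beta_jT\}\}.$$
Since $\psi\ge0$, the inequality $\zeta<0$ is equivalent to
$$\psi-\min\{2,1-\alpha_j-\beta_jT\}<0 .$$
The left side is convex in $k$, by Step 1 and because $T$ is affine in $k$. This proves the claim.

*Step 3: $\mathbb E^j[\zeta\,\theta^{J_1}]\ge0$ for every $\theta>0$.* This is immediate if the set in Step 2 is empty. Otherwise write that set as $\{a,\dots,b\}$. Let $\ell$ be the secant line of the convex function $k\mapsto\theta^k$ through $a$ and $b$, or its tangent at $a$ if $a=b$. Then $\theta^k-\ell(k)$ is nonpositive on $[a,b]$ and nonnegative elsewhere. By (A.1),
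$$\mathbb E^j[\zeta\,\theta^{J_1}]=\mathbb E^j\big[\zeta\,(\theta^{J_1}-\ell(J_1))\big]\ge0 .$$

*Step 4: conclusion.* For $p\in(0,1)^2$, let $\theta=p_1(1-p_0)/(p_0(1-p_1))$. The law of $J_1$ given $J=j$ under $p$ has density proportional to $\theta^{J_1}$ with respect to the hypergeometric law. Step 3 gives $\mathbb E_p[\zeta\mid J=j]\ge0$ for every $j$. Hence
$$1-g_{f_\kappa}(p)\le(1-\gamma d)^m\le e^{-\kappa d}.$$
Continuity extends this to the boundary of the square.

Finally, $-f_\kappa(N_0-J_0,N_1-J_1)$ also has slope $\kappa$ and the form (2.4). By uniqueness it equals $f_\kappa$. Thus $g_{f_\kappa}(1-p_0,1-p_1)=-g_{f_\kappa}(p)$, which gives the second pair of inequalities. □

### A.3 Attainment of the identification bound

**Proof of Theorem 3.1.** For $c>0$, put $\kappa=2c/H$ and $u=\kappa d$. Then (1.1) reads
$$\rho_c(f)=\frac H4\max_p\max\{(1+u)(1-g_f),\ (1-u)(1+g_f)\}.\tag{A.2}$$

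(i) Take $c=\overline c$, so that $\kappa\le K$. Since $1-g_{f_\kappa}\ge0$, Lemma 2.3 gives
$$(1+u)(1-g_{f_\kappa})\le e^{u}(1-g_{f_\kappa})\le1 .$$
Likewise $(1-u)(1+g_{f_\kappa})\le1$. So $\rho_{\overline c}(f_\kappa)\le H/4$, and Lemma 1.1 completes the proof.

(ii) Take $c=\underline c$ and suppose $V=H/4$. By Lemma 1.1, some count rule has $\rho_{\underline c}(f)\le H/4$. For $|u|<1$, (A.2) gives
$$\frac{u}{1+u}\le g_f(p)\le\frac{u}{1-u}.$$
Thus $g_f=\kappa d+O(d^2)$, and $f$ has slope $\kappa$ by Lemma 2.1. Lemma 2.2 then gives $2\underline c/H\le K$, contrary to the hypothesis. □

### A.4 The size of the critical width

**Proof of Proposition 3.2.** Every hypergeometric variable is distributed as a sum of independent, possibly degenerate, Bernoulli variables (Vatutin and Mikhailov, 1982). If $X=\sum_i\xi_i$ is such a sum, with success probabilities $q_i$ and variance $w$, then
$$|\mathbb Ee^{\mathrm itX}|=\prod_i\big(1-2q_i(1-q_i)(1-\cos t)\big)^{1/2}\le e^{-w(1-\cos t)}.\tag{A.3}$$
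By (2.1), $K_j=\nu\min_a\mathbb E^j|J_1-a|/w_j$, and the minimum is attained at an integer.

*Lower bound.* Every integer $x$ satisfies Fejér's identity $|x|=\frac1\pi\int_0^\pi\frac{1-\cos xt}{1-\cos t}\,dt$. For integer $a$, (A.3) and integration by parts give
$$\mathbb E|X-a|\ge\frac1\pi\int_0^\pi\frac{1-e^{-w(1-\cos t)}}{1-\cos t}\,dt=\frac w\pi\int_0^\pi(1+\cos t)\,e^{-w(1-\cos t)}\,dt .$$
Substituting $y=\sin(t/2)$ turns the right side into $w\lambda(w)$, where
$$\lambda(w)=\frac4\pi\int_0^1\sqrt{1-y^2}\,e^{-2wy^2}dy\ \ge\ \frac4\pi\int_0^\infty(1-y^2)e^{-2wy^2}dy=\sqrt{\frac2{\pi w}}\Big(1-\frac1{4w}\Big).$$
The function $\lambda$ is decreasing, and $w_j\le\overline w:=\nu n/(4(n-1))$. Hence $K\ge\nu\lambda(\overline w)$. For $\nu\ge1$, the inequalities $4\overline w\ge\nu$ and $\nu/n\le1/4$ yield
$$\frac\pi8K^2\ge\nu\Big(1-\frac1n\Big)\Big(1-\frac1\nu\Big)^2\ge\nu-\frac94 .$$
For $\nu<1$ the bound is trivial.

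*Upper bound.* Take $j=\lfloor n/2\rfloor$, for which $w_j\ge\nu/4$. The Cauchy–Schwarz inequality gives $K\le\nu/\sqrt{w_j}\le2\sqrt\nu$. For $\nu\le12$ this yields $\pi K^2/8\le\pi\nu/2\le\nu+7$.

Let $\nu>12$, and represent $J_1$ as $X=\sum_i\xi_i$, with mean $\mu$. Conditioning on $X-\xi_i$ for each $i$ gives
$$\mathbb E|X-\mu|=2\sum_i\mathbb E\big[(\xi_i-q_i)\mathbf 1\{X>\mu\}\big]=2\sum_iq_i(1-q_i)\,\mathbb P(X-\xi_i=\lfloor\mu\rfloor).$$
Each $X-\xi_i$ has variance at least $w':=(\nu-1)/4$. By Fourier inversion and (A.3), each of its point probabilities is at most
$$\frac2\pi\int_0^1\frac{e^{-2w'y^2}}{\sqrt{1-y^2}}\,dy\le\frac2\pi\int_0^\infty(1+2y^2)e^{-2w'y^2}dy=\frac{1+1/(2w')}{\sqrt{2\pi w'}}.$$
To justify the inequality, let $\chi(y)=(1-y^2)^{-1/2}-1-2y^2$. Since $\chi(y)/y^2$ is increasing, $\chi$ changes sign once on $(0,1)$, from negative to positive. Its integral is $\pi/2-5/3<0$. Its integral against a positive decreasing weight is therefore negative.

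It follows that $K\le2\nu(1+1/(2w'))/\sqrt{2\pi w'}$. With $x=\nu-1>11$,
$$\frac\pi8K^2\le\frac{\nu^2(\nu+1)^2}{(\nu-1)^3}=\nu+5+\frac{13}x+\frac{12}{x^2}+\frac4{x^3}<\nu+7 .$$

*Balanced samples.* Now $J_1$ is conditionally symmetric about $j/2$, so $\min_a\mathbb E^j|J_1-a|=\mathbb E^j[2J_1-j]_+$. We have the identity
$$(2k-j)\binom Nk\binom N{j-k}=N\left[\binom{N-1}{k-1}\binom{N-1}{j-k}-\binom{N-1}{k}\binom{N-1}{j-k-1}\right].$$
Its sum over $k>j/2$ telescopes, giving
$$K_j=N\binom{N-1}{\lfloor j/2\rfloor}\binom{N-1}{\lceil j/2\rceil-1}\Big/\binom{2N-2}{j-1}.$$
For $1\le r\le N-1$,
$$\frac{K_{2r}}{K_{2r-1}}=\frac{2r-1}{2r}<1,\qquad \frac{K_{2r+1}}{K_{2r}}=\frac{2N-2r}{2N-2r-1}>1 .$$
So the minimum occurs at an even index. These ratios also show that $K_{2r+2}-K_{2r}$ has the sign of $2r+1-N$. Hence $r=\lfloor N/2\rfloor$ is a minimizer. Finally, $K\le K_2=N/2$. □

### A.5 Below the critical width

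**Proof of Theorem 3.4.** Put $c=1-h$ and $f^{\rm ES}=\operatorname{sgn}T$, and abbreviate $\Lambda=\Lambda_N(h)$ and $\Gamma=\Gamma_N(h)$. By Lemma 1.1, $V=\min_f\rho_c(f)$. Taking $d=0$ shows that $\Lambda\ge h/2$.

*Maximal regret of the empirical success rule.* Fix $d\ge0$. The differences $B_{1,i}-B_{0,i}$ are i.i.d. They equal $\pm1$ with probabilities $(r\pm d)/2$, where $r=p_0+p_1-2p_0p_1$, and are zero otherwise. If $\Xi$ is the sum of $N-1$ of them, then at fixed $d$,
$$\frac{\partial g_{f^{\rm ES}}}{\partial r}=\frac N2\big[\mathbb P(\Xi=-1)-\mathbb P(\Xi=1)\big]\le0 .$$
Given $d$, the value of $r$ is largest at $p^+=(\frac{1-d}2,\frac{1+d}2)$ and smallest at $(0,d)$. This gives the attained bounds
$$1-2e_N(d)\le g_{f^{\rm ES}}\le1-(1-d)^N .$$
Negative $d$ is symmetric, so $\rho_c(f^{\rm ES})=\max\{\Lambda,\Gamma\}$.

*Lower bound.* Let $d$ attain $\Lambda$, and let $p^-$ be $p^+$ with its coordinates exchanged. Since $e_N(1)=0$, we have $d<1$. Every count rule satisfies
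$$\rho_c(f)\ge(h+cd)\,\frac{(1-g_f(p^+))+(1+g_f(p^-))}{4}\ge\Lambda.\tag{A.4}$$
The second inequality holds because the likelihood ratio of $p^+$ to $p^-$ is $\big(\frac{1+d}{1-d}\big)^{2(J_1-J_0)}$, so $f^{\rm ES}$ minimizes the middle expression. If $d>0$, every minimizer agrees with $f^{\rm ES}$ off $\{J_0=J_1\}$. Thus $V\ge\Lambda$. If $\Gamma\le\Lambda$, the empirical success rule is minimax and $V=\Lambda$.

*The case $\Gamma>\Lambda$.* For small $\epsilon>0$, the bounds above give
$$\rho_c\big((1-\epsilon)f^{\rm ES}\big)\le\max\big\{(1-\epsilon)\Lambda+\epsilon/2,\ (1-\epsilon)\Gamma+\epsilon h/2\big\}<\Gamma .$$
So the empirical success rule is not minimax.

Suppose in addition that $h<1/(K+1)$. If $\Lambda=h/2$, Theorem 3.1 gives $V>\Lambda$. If $\Lambda>h/2$, then $d>0$ in (A.4), so a rule with $\rho_c(f)=\Lambda$ must agree with $f^{\rm ES}$ off ties. The rule $-f(J_1,J_0)$ has the same value of $\rho_c$, and the average of the two is $f^{\rm ES}$. Convexity would give $\Gamma\le\Lambda$, a contradiction. Again $V>\Lambda$.

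If instead $h\ge1/(K+1)$, then $h/2=V\ge\Lambda\ge h/2$, so $V=\Lambda$.

*Shape of the region.* Both $\Lambda_N$ and $\Gamma_N$ are continuous. The ratio $\Lambda_N(h)/h$ is nonincreasing and $\Gamma_N(h)/h$ is nondecreasing. For $h\le\Lambda_N(0)$ we have $\Gamma\le h\le\Lambda_N(0)\le\Lambda$, and $\Lambda_N(0)>0$.

At $h=1/(K+1)$ we have $\Lambda=h/2$. The function maximized in $\Gamma$ then has value $h/2$ and derivative $h(N-K)/2>0$ at $d=0$. Hence $\Gamma>\Lambda$ there, and the region is an interval of the stated form. □

**Proof of Theorem 3.5.** Below, $C$ denotes absolute constants. By enlarging $C$, we may assume that $\tau$ is smaller than any fixed constant. We use the inequality of Bikelis (1966): independent centered variables $\xi_i$ with total variance one satisfy
$$\Big|\mathbb P\Big(\sum_i\xi_i\le x\Big)-\Phi(x)\Big|\le\frac{C\sum_i\mathbb E|\xi_i|^3}{(1+|x|)^3}\qquad\text{for all }x.\tag{A.5}$$

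Let $H^\circ=\sqrt{2\pi}\,\tau$ and $\widetilde v(H)=\sup_{z\in\mathbb R}[H/2+z]_+\Phi(-z/\tau)$. The function being maximized is log-concave where it is positive. Its right derivative at zero has the sign of $H^\circ-H$. So $\widetilde v(H)=v(H)$ for $H\le H^\circ$, and $v(H)=H/4$ for $H\ge H^\circ$.

*Upper bound.* If Theorem 3.1(i) applies, then $V=H/4\le v(H)$. Otherwise (3.2) gives $H<2/K\le H^\circ(1-9\tau^2)^{-1/2}$. Since $\widetilde v$ is Lipschitz and $v$ is nondecreasing, $\widetilde v(H)\le v(H)+C\tau^3$.

Let $\widehat p_t=J_t/N_t$, and let $G_0,G_1$ be standard normal variables, independent of each other and of the data. Define
$$A=T-d+\sum_t\frac{G_t(p_t-\frac12)}{\sqrt{N_t}},\qquad Q=\sum_t\frac{G_t(\widehat p_t-p_t)}{\sqrt{N_t}} .$$
Rule (3.4) satisfies $(1-g_f)/2\le\mathbb P(d+A+Q\le0)$.

The variance of $A$ is exactly $\tau^2$. Write $G_t/\sqrt{N_t}$ as an average of $N_t$ standard normal variables. Then $A$ is a sum of $n$ independent centered terms whose third absolute moments total at most $C\sum_tN_t^{-2}\le C\tau^4$.

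Put $b=\log(1/\tau)$. By the Gaussian and Hoeffding tail bounds, each of the four events $|G_t|>2\sqrt b$ and $\sqrt{N_t}\,|\widehat p_t-p_t|>\sqrt b$ has probability at most $2\tau^2$. Outside them, $|Q|\le\eta:=8b\tau^2$. With $z=d-\eta$, (A.5) gives
$$\begin{aligned}\Big(\frac H2+d\Big)\frac{1-g_f}{2}&\le\Big[\frac H2+z\Big]_+\mathbb P(A\le-z)+\eta+16\tau^2\\&\le\widetilde v(H)+C\tau(H+\tau)+\eta+16\tau^2\\&\le v(H)+C\tau^2\log(1/\tau).\end{aligned}$$
The other term of (1.1) is symmetric, so this bounds $\rho_1(f)$. The map $c\mapsto\rho_c(f)$ is convex, so $\rho_{\overline c}(f)\le\overline c\,\rho_1(f)+(1-\overline c)\rho_0(f)$. Since $1-\overline c\le H/2$ and $\rho_0(f)\le H/2$, this is at most $\rho_1(f)+H^2/4$. As $H\le C\tau$, Lemma 1.1 gives the upper bound.

*Lower bound.* For $H\ge H^\circ$ we have $V\ge H/4=v(H)$. Otherwise let $z>0$ attain $v(H)$. Mills' inequality $\Phi(-x)<\Phi'(x)/x$ shows that $z\le\tau$.

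Put $x_t=2z\nu/N_t\le2\tau$ and $p^\pm=(\frac{1\mp x_0}2,\frac{1\pm x_1}2)$, so that $d=\pm z$. The log likelihood ratio of $p^+$ to $p^-$ is $2D$, where
$$D=a_1\sum_i(2B_{1,i}-1)+a_0\sum_i(1-2B_{0,i}),\qquad a_t=\operatorname{artanh}x_t=x_t(1+O(\tau^2)).$$
The law of $D$ under $p^-$ is that of $-D$ under $p^+$. Averaging over the two points as in (A.4) gives, for every count rule,
$$\rho_{\underline c}(f)\ge(H/2+\underline c\,z)\,\mathbb P_{p^+}(D<0).$$

Since $\sum_tN_tx_t^2=z^2/\tau^2$, both the mean and the variance of $D$ under $p^+$ equal $(z/\tau)^2(1+O(\tau^2))$. Its centered summands are bounded by $Cz$, so after standardization their third absolute moments total at most $C\tau$. By (A.5),
$$\mathbb P_{p^+}(D<0)\ge\Phi(-z/\tau)-C\tau .$$
Finally, $1-\underline c\le H\le C\tau$. Lemma 1.1 gives $V\ge v(H)-C\tau^2$. □
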